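# The Exact Leading Term of Approximate Minimum Selection with Unreliable Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of returning one of the $k$ smallest of $n$ elements, with failure probability at most $q$, when each comparison may be wrong with probability $p<\frac12$. Leucci and Liu determined the expected number of comparisons up to a constant factor. We determine it up to lower-order terms for every $k$ and every $q\le\frac12$. It equals $M/(1-2p)$ up to an additive $\tilde O(M^{2/3})$, where $M$ is an explicit function of $n,k,q,p$. For $k=o(n)$ the leading term is $n\,\psi(q^{1/k})/(1-2p)$, where $\psi$ is piecewise linear. If also $\ln\frac1q=o(k)$, it is $\frac{1-p}{(1-2p)^2}\cdot\frac nk\ln\frac1q$. We further show that the optimal leading term can be attained in the worst case if and only if $k=o(n)$.

## 1 Introduction

When comparisons can fail, an algorithm has to spend extra comparisons to gain confidence in its answer. When an approximate answer suffices, it can save comparisons by ignoring most of its input. Both effects appear in the *fault-tolerant approximate minimum selection* problem, FT-Min($k$), of Leucci and Liu [9]. Given a linearly ordered set $S$ of $n$ elements and an integer $1\le k<n$, the task is to return one of the $k$ smallest elements.

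Leucci and Liu showed that $O(\frac nk\log\frac1q)$ expected comparisons suffice for failure probability $q$. Random sampling has the same cost when there are no faults, so over a wide range of parameters the whole effect of the faults is hidden in the constant. This leads to the question: *exactly how many comparisons do the faults cost?* We answer it up to lower-order terms.

### 1.1 The Comparison Model

Fix a known constant $p\in(0,\frac12)$. A comparison reports which of two elements is smaller, and it may be repeated. Our algorithms only require that each comparison be wrong with probability at most $p$, conditionally on the past. Our lower bounds hold even when errors are independent and have probability exactly $p$. The results therefore apply under either convention.

An element is *small* if it is among the $k$ smallest of $S$, and *large* otherwise. We assume that $0<q\le\frac12$ and $q<1-\frac kn$. If the second inequality fails, a random element is already a valid answer.

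Among all randomized algorithms that fail with probability at most $q$ on every input, let $C_{\rm exp}$ be the optimal expected number of comparisons, and let $C_{\rm wc}$ be the optimal worst-case number. We count only comparisons, and hidden constants depend only on $p$. The best previous upper bounds for general $k$ that we know of are the following.

**Theorem 1 ([9]).** $C_{\rm exp}=O(\frac nk\log\frac1q)$ and $C_{\rm wc}=O\big((\frac nk+\log\log\frac1q)\log\frac1q\big)$.

The same paper shows that the first bound is tight up to a constant factor when $k/n$ is bounded away from $1$ and $q$ is small. Our proofs do not use these results.

### 1.2 Our Contributions

Let $r=\frac p{1-p}$ and $\Delta=1-2p$. For an integer $m=a(n-1)+b$, with $a,b$ integers and $0\le b<n-1$, define

$$
\Phi(m)=\frac{r^{ak}}{\binom nk}\sum_{j}\binom bj\binom{n-1-b}{k-j}r^j,
\qquad M=\min\{m\ge0:\Phi(m)\le q\}.
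$$

To interpret $\Phi$, set aside a random element and perform $m$ inspections of the others in a random cyclic order. Suppose that each inspection of a small element overlooks it independently with probability $r$. Then $\Phi(m)$ is the probability that the element set aside is large and no small element is noticed. Our assumptions give $M\ge1$.

Our main result (Theorem 4) is that, uniformly in $n$, $k$ and $q$,

$$
\frac M\Delta-O(\log(M+1))\;\le\;C_{\rm exp}\;\le\;\frac M\Delta+O\big(M^{2/3}\log^{1/3}(M+1)\big).
$$

Thus $C_{\rm exp}\sim M/\Delta$ whenever $M\to\infty$. This includes constant $q$, constant $n$, and $k$ arbitrarily close to $n$. Writing $\ell=\ln\frac{n-k}{nq}$, and letting $\psi$ be the function on $(0,1]$ that interpolates linearly between the values $\psi(r^a)=a$ for $a=0,1,2,\dots$, we obtain these closed forms.

| Range (with $M\to\infty$) | Leading term of $C_{\rm exp}$ |
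|---|---|
| $k=o(n)$ | $\dfrac{n\,\psi(q^{1/k})}{1-2p}$ |
| $\ell=o(k)$ | $\dfrac{\ell}{-(1-2p)\ln\big(1-\frac{1-2p}{1-p}\cdot\frac kn\big)}$ |
| $k=o(\ell)$ | $\dfrac{(n-1)\,\ell}{k\,(1-2p)\ln\frac{1-p}p}$ |

In particular, no single constant belongs in front of $\frac nk\ln\frac1q$. For $k=o(n)$, the coefficient is $\frac{1-p}{(1-2p)^2}$ when $\ln\frac1q=o(k)$, and $1/(\Delta\ln\frac1r)$ when $k=o(\ln\frac1q)$. For $p=0.1$ these are about $1.41$ and $0.57$.

We also determine when a hard limit on the number of comparisons is asymptotically free. Theorems 3 and 5 give

$$
C_{\rm wc}\ge\frac{M}{\Delta\,(1-pk/n)}-O(\sqrt M),
\qquad
C_{\rm wc}\le\Big(1+O\big(\sqrt{k/n}\,\log\tfrac nk\big)\Big)\frac M\Delta\quad\text{for }k\le \tfrac n2 .
$$

Hence, as $M\to\infty$, we have $C_{\rm wc}\sim C_{\rm exp}$ if and only if $k=o(n)$. We do not determine the worst-case leading constant for $k=\Theta(n)$.

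The lower bounds use a family of orders in which every comparison tests a single element. The algorithm picks a pivot and lets $m\approx M$ challengers face it in short duels, each of which overlooks a smaller challenger with probability at most $r$. It then chooses among the surviving challengers. For this last step we design a procedure with linear worst-case cost whose failure probability decays geometrically in the unknown number of small survivors.

### 1.3 Other Related Works

Feige, Raghavan, Peleg and Upfal [2] proved that finding the exact minimum takes $\Theta(n\log\frac1q)$ comparisons. Zhu, Wang, Ghaddar, Jiao and Wang [12] sharpened this to $(1+o(1))\,n\ln\frac1q/(\Delta\ln\frac1r)$ in expectation, for $n\to\infty$ and $q\to0$. This is the case $k=1$ of the last row of our table, and it is the closest sharp result to ours. We adopt their outline of choosing a pivot from a sample, filtering against it, and selecting among the remaining elements. Their filter tests every element with confidence $1-q$, which is too expensive for approximate selection. Their lower bound moves one element to the extreme of the order, and ours extends this to $k$ elements.

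Sharp constants are also known for noisy sorting [6] and for threshold functions [5, 11]. Huang, Liu and Rutschmann [8] extended the expected bound of [9] to approximate selection of other ranks, again up to constant factors.

Our duels are asymmetric sequential tests. Abandoning a candidate at its first net loss is a known strategy for finding a biased coin [1, 10], and asymmetric tests are also used in [5]. The procedure of Section 4 combines the repeated resampling of [8] with the rank test of [9], and it restarts a level of the recursion whenever the test fails.

A gap between expected and worst-case cost is known for finding a good coin in an infinite supply. There the worst case costs an extra factor of order $(\log\log\frac1q)^2$ [3, 4].

### 1.4 Paper Organization

Section 2 analyses duels and the function $\Phi$. Section 3 proves the lower bounds. Section 4 gives the selection procedure, and Section 5 reduces FT-Min($k$) to two calls of it on short lists. Sections 6 and 7 choose the parameters of this reduction for the expected and the worst-case bound, respectively.

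## 2 Preliminaries

We use the abbreviations

$$
N=n-1,\qquad \kappa=\frac kN,\qquad \beta=1-\frac kn,\qquad c_1=1-r,\qquad c_2=\frac{1-r}{r^2},
$$

so that $q=\beta e^{-\ell}$. Our lists may contain several copies of an element. A list drawn from an ordered set or list inherits its order, and ties are broken by position. Comparing two copies of the same element is free and never fails.

We need two standard inequalities.

* *Azuma–Hoeffding.* If $t$ successive random variables lie in $[0,1]$ and have conditional means at least $\mu$, then their sum is at most $\mu t-x$ with probability at most $e^{-2x^2/t}$, for $x\ge0$. In particular, the majority of $O(\log\frac1\delta)$ comparisons orders two elements with error probability at most $\delta\le\frac12$.
* *Maclaurin* [7]. The average product of $j$ out of $N$ nonnegative numbers, taken over all $j$-subsets, is at most the $j$-th power of their arithmetic mean.

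A *duel of depth $\tau\ge1$* between a pivot $x$ and a challenger $y$ compares the two repeatedly. The element reported to be smaller scores a point. The challenger is *dismissed* as soon as $x$ leads by one point, and it *survives* as soon as it leads by $\tau$ points.

**Lemma 1.** The following hold conditionally on the past. If $y>x$, then $y$ survives with probability at most $r^\tau$, and the expected length of the duel is at most $1/\Delta$. If $y<x$, then $y$ is dismissed with probability at most $r$, and the expected length is at most $\tau/\Delta$.

*Proof.* Let $Z_t$ be the number of correct outcomes minus the number of wrong ones after $t$ comparisons. Then $r^{Z_t}$ is a nonnegative supermartingale, so $Z_t$ reaches $-j$ with probability at most $r^j$. Also, $Z_t-\Delta t$ is a submartingale. By optional stopping, a duel in which $Z_t$ never exceeds $j$ has expected length at most $j/\Delta$. The duel stops at $Z_t\in\{1,-\tau\}$ if $y>x$, and at $Z_t\in\{\tau,-1\}$ if $y<x$. ∎

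We turn to $\Phi$. For any integer $m=aN+b$ with $0\le b<N$, let $h^m\in\mathbb Z^N$ have its first $b$ coordinates equal to $a+1$ and the others equal to $a$. We call these coordinates *high* and *low*, respectively. Let $A$ be a uniformly random $k$-subset of $\{1,\dots,N\}$, and put

$$
H_m=\sum_{i\in A}h^m_i,\qquad F_z(m)=\mathbb E[z^{H_m}].
$$

Then $\Phi(m)=\beta F_r(m)$, also for negative $m$.

**Lemma 2.**

(a) $e^{-c_2\kappa}\le\Phi(m+1)/\Phi(m)\le e^{-c_1\kappa}$ for all $m\in\mathbb Z$.

(b) $\Phi$ is convex on $\mathbb Z$.

(c) If $h\in\mathbb Z^N$ has coordinate sum $m$, then $\mathbb E[r^{\sum_{i\in A}h_i}]\ge F_r(m)$.

(d) If $m\ge0$, $\rho\in[0,1]$ and $z=r+(1-r)\rho$, then $F_z(m)\le e^{c_2\kappa\rho m}F_r(m)$.

(e) $c_1\kappa(M-1)<\ell\le c_2\kappa M$ and $\kappa M=\Omega(1)$. If $k\le n/2$, then also $\ln\frac1q=O(\kappa M)$.

*Proof.* Fix $m$ and $z\in[r,1]$, and let $\pi_i=\mathbb E[z^{H_m}\mathbf 1_{i\in A}]/F_z(m)$. These numbers sum to $k$, and all low coordinates share one value $\pi$.

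Let $i$ be high and $j$ low. Sets containing both contribute equally to $\pi_i$ and $\pi_j$. In a set containing $j$ but not $i$, replacing $j$ by $i$ multiplies the weight $z^{H_m}$ by $z$. Hence $z\pi\le\pi_i\le\pi$, which gives

$$
\kappa\le\pi\le\min\Big\{1,\ \frac\kappa z,\ \frac k{N-b}\Big\}. \tag{1}
$$

The vector $h^{m+1}$ is obtained from $h^m$ by raising a low coordinate, so

$$
F_z(m)-F_z(m+1)=(1-z)\,\pi F_z(m)=(1-z)\max_i\mathbb E[z^{H_m}\mathbf 1_{i\in A}]. \tag{2}
$$

Take $z=r$. The ratio in (a) is $1-x$ with $x=(1-r)\pi\le1-r$. Part (a) follows from (1) and $e^{-x/(1-x)}\le1-x\le e^{-x}$. The last expression in (2) is nonincreasing in $m$ because $H_{m+1}\ge H_m$. This proves (b).

For (c), suppose that $h_i\ge h_j+2$ and move one unit from $h_i$ to $h_j$. Sets containing both or neither of $i,j$ keep their weight. The other sets form pairs under exchanging $i$ and $j$. The weight of a pair does not increase, since $r^{h_i}+r^{h_j}\ge r^{h_i-1}+r^{h_j+1}$. Finitely many such moves lead to a permutation of $h^m$.

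For (d), inequality (1) gives $\frac{d}{dz}\ln F_z(m)=\frac1z\sum_ih^m_i\pi_i\le m\kappa/r^2$. Integrate this over an interval of length $(1-r)\rho$.

The bounds on $\ell$ in (e) follow from (a), because $\Phi(0)=\beta$ and $\Phi(M)\le q<\Phi(M-1)$. If $k>n/2$, then $\kappa M>\frac12$. Otherwise $\beta\ge e^{-2\kappa}$, so $\ln2\le\ln\frac1q\le\ell+2\kappa\le(c_2+2)\kappa M$. ∎

The next lemma supplies the closed forms of Section 1.2.

**Lemma 3.** Suppose that $M\to\infty$.

(a) If $k=o(n)$, then $M\sim n\,\psi(q^{1/k})$.

(b) If $\ell=o(k)$, then $M\sim-\ell/\ln(1-(1-r)\frac kn)$.

(c) If $k=o(\ell)$, then $M\sim N\ell/(k\ln\frac1r)$.

*Proof.* (a) Let $g=\psi^{-1}$, so that $g(a+\theta)=r^a(1-(1-r)\theta)$ for integers $a\ge0$ and $\theta\in[0,1]$. For $m\ge0$, Maclaurin's inequality gives $F_r(m)\le g(m/N)^k$.

For a lower bound, draw the members of $A$ one at a time. At least $n-k$ coordinates remain before each draw, so the drawn coordinate $i$ is high with conditional probability at most $\theta=\min\{1,\frac b{n-k}\}$. The conditional mean of $r^{h_i^m}$ is therefore at least $g(a+\theta)\ge g(\frac m{n-k})$. Hence $F_r(m)\ge g(\frac m{n-k})^k$. The two bounds yield

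$$
(n-k)\,\psi(e^{-\ell/k})\le M\le N\psi(e^{-\ell/k})+1 .
$$

The function $t\mapsto\psi(e^{-t})$ vanishes at $0$, and its slopes lie in $[\frac r{1-r},\frac1{1-r}]$. Since $\ell\sim\ln\frac1q$ when $k=o(n)$, the claim follows.

(b) Lemma 2(e) gives $M\le1+o(N)$, so $N\to\infty$ and $M=o(N)$. By (1), $\pi\sim k/n$ uniformly for $0\le m<M$. By (2), each of the first $M$ steps lowers $\ln\Phi$ by $-(1+o(1))\ln(1-(1-r)\frac kn)$. The total decrease first reaches $\ell$ at step $M$.

(c) Since $\Phi(aN)=\beta r^{ak}$, the integer $M$ differs from $N\ell/(k\ln\frac1r)$ by at most $N$. ∎

## 3 Lower Bounds

In this section errors are independent and, unless stated otherwise, have probability exactly $p$. Label the elements $1,\dots,n$. For $A\subseteq\{1,\dots,n\}$, let $I_A$ be the instance in which element $i$ has value $-i$ if $i\in A$, and value $i$ otherwise. In other words, the members of $A$ move to the front *in reverse order*.

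The reversal has a useful effect. For $i<j$, element $j$ is smaller than element $i$ if and only if $j\in A$. We say that a comparison of $i$ and $j$ *tests* $j$.

Fix an algorithm that fails with probability at most $q$, and run it on $I_\emptyset$. Let $h_j$ be the final number of correct outcomes minus wrong outcomes among the comparisons that test $j$. Put

$$
Z=\sum_jh_j,\qquad D=\max\{0,-h_1,\dots,-h_n\}.
$$

**Lemma 4.** Suppose that the expected number $T$ of comparisons on $I_\emptyset$ is finite. Then

$$
q\ge\mathbb E[\Phi(Z+D)]\qquad\text{and}\qquad\mathbb E[D]\le\log_{1/r}(1+T).
$$

The second inequality holds regardless of the failure probability.

*Proof.* Consider a finite execution on $I_\emptyset$. Passing to $I_A$ multiplies its likelihood by $r$ for each correct outcome that tests a member of $A$, and by $1/r$ for each wrong one. Other outcomes are unaffected.

If $|A|=k$, then $A$ is the set of small elements of $I_A$. Writing $x$ for the output, we obtain

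$$
q\ge\mathbb E\big[\mathbf 1_{x\notin A}\,r^{\sum_{j\in A}h_j}\big].
$$

Average this over all $k$-sets $A$. A fraction $\beta$ of them avoid $x$, and these are exactly the $k$-subsets of the other $N$ labels. Lemma 2(c) gives $q\ge\mathbb E[\Phi(Z-h_x)]\ge\mathbb E[\Phi(Z+D)]$.

For the second inequality, note that $r^{h_j}$ evolves as a nonnegative martingale, so its final mean is at most $1$. It equals $1$ if $j$ is never tested. Therefore $\mathbb E[r^{h_j}\mathbf 1_{j\text{ tested}}]\le\Pr(j\text{ tested})$. These probabilities sum to at most $T$. Since $r^{-D}\le1+\sum_{j\text{ tested}}r^{h_j}$, we get $\mathbb E[r^{-D}]\le1+T$. Jensen's inequality finishes the proof. ∎

**Theorem 2.** $C_{\rm exp}\ge M/\Delta-O(\log(M+1))$.

*Proof.* We may assume that $T\le M/\Delta$. Wald's identity gives $\mathbb E[Z]=\Delta T$. The linear interpolation of $\Phi$ is convex and decreasing by Lemma 2. Hence Lemma 4 and Jensen's inequality give

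$$
\Phi(M-1)>q\ge\Phi\big(\Delta T+\log_{1/r}(1+T)\big).
$$

It follows that $\Delta T>M-1-\log_{1/r}(1+M/\Delta)$. ∎

An algorithm with a hard limit must also cope with executions in which errors are slightly more frequent than usual. This gives a stronger bound.

**Theorem 3.** $C_{\rm wc}\ge\dfrac M{\Delta(1-p\kappa)}-O(\sqrt M)$.

*Proof.* Pad the algorithm so that it always makes exactly $W$ comparisons. We have $W\ge1$ because $q<\beta$. Let $\xi=p\kappa\Delta$, and let $\mathbb E'$ denote expectation on $I_\emptyset$ with error probability $p+\xi$. Note that $p+\xi\le2p(1-p)<\frac12$.

The relative entropy of this run with respect to the original run is at most $W\xi^2/(p(1-p))=c_1\kappa\xi W$. Let $f$ be the linear interpolation of $\ln\Phi$. Lemma 4, a change of measure and Jensen's inequality give

$$
\ln q\ge\ln\mathbb E[e^{f(Z+D)}]\ge\mathbb E'[f(Z+D)]-c_1\kappa\xi W .
$$

In the new run, $Z$ is a sum of $W$ independent signs and has mean $\mu=(\Delta-2\xi)W$. The second part of Lemma 4, applied with error probability $p+\xi$, gives $\mathbb E'[D]=O(\log(1+W))$. Thus $\mathbb E'|Z+D-\mu|=O(\sqrt W)$.

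By Lemma 2(a), all slopes of $f$ lie in $[-c_2\kappa,-c_1\kappa]$. The first of these limits yields

$$
f(M-1)>\ln q\ge f(\mu)-O(\kappa\sqrt W)-c_1\kappa\xi W .
$$

The second then yields $M-1-\mu\le\xi W+O(\sqrt W)$, that is,

$$
M\le\Delta(1-p\kappa)W+O(\sqrt W).
$$

If $W\ge M/(\Delta(1-p\kappa))$, there is nothing to prove. Otherwise $\sqrt W=O(\sqrt M)$, and the claim follows. ∎

## 4 Selection with a Geometric Rank Tail

In this section we design a procedure that makes linearly many comparisons and misses the $j$ smallest entries of a list with probability at most $\rho^j$, for all $j$ simultaneously. All bounds hold conditionally on whatever happened before the call.

We start with a recursive procedure Halve($X$) for a list whose length $t$ is a power of two. Let $\eta=e^{-32}/9$ and $d=\lceil8\ln\frac1\eta\rceil$. If $t=1$, the procedure returns the only entry. Otherwise it repeats the following *round* until it accepts.

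1. Build a list $Y$ of length $t/2$. To obtain one entry, draw $d$ entries of $X$ uniformly with replacement, and find their minimum with error probability at most $\eta$ by a linear scan with majority votes.
2. Call Halve($Y$), and let the *candidate* $y$ be the entry of $X$ of which the result is a copy.
3. Perform $1024t$ trials. Each trial draws a uniform entry $w$ of $X$. It succeeds if $w=y$, or if a majority vote with error probability at most $\frac1{16}$ reports $y<w$. If at least a $\frac58$ fraction of the trials succeed, accept and return $y$. Otherwise reject.

Steps 1 and 3 together use at most $\gamma t$ comparisons, for a constant $\gamma=\gamma(p)$. The *lower half* of a list of length $t$ consists of its $\lceil t/2\rceil$ smallest entries, and the other entries form its *upper half*.

**Lemma 5.** Consider one round, with $t\ge2$.

(a) Mark the $j$ smallest entries of $X$, where $1\le j\le t$, and let $j'=\min\{2j,t/4\}$. The probability that fewer than $j'$ entries of $Y$ are copies of marked entries is at most $e^{-32j'}$.

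(b) A candidate among the $\lceil t/4\rceil$ smallest entries of $X$ is rejected with probability at most $e^{-8t}$. A candidate in the upper half is accepted with probability at most $e^{-8t}$.

*Proof.* (a) Let $Q$ count the marked copies in $Y$. A sample of $d$ entries contains no marked entry with probability $\nu\le e^{-dj/t}$. Each entry of $Y$ therefore contributes to $\eta^Q$ a factor whose conditional mean is at most $\nu+2\eta(1-\nu)\le\varphi(j/t)$, where

$$
\varphi(x)=2\eta+(1-2\eta)e^{-dx}.
$$

The function $\varphi$ is decreasing and log-convex, with $\varphi(0)=1$ and $\varphi(\frac18)\le3\eta$. Hence $\varphi(x)\le(3\eta)^{\min\{8x,1\}}$, and

$$
\mathbb E[\eta^Q]\le\varphi(j/t)^{t/2}\le(3\eta)^{2j'}.
$$

Markov's inequality gives $\Pr(Q<j')\le(9\eta)^{j'}=e^{-32j'}$.

(b) In the first case each trial succeeds with probability at least $\frac34-\frac1{16}$. In the second it succeeds with probability at most $\frac12+\frac1{16}$. Both values are at distance $\frac1{16}$ from $\frac58$, so the Azuma–Hoeffding inequality gives the claim. ∎

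A rejection wastes a whole round, but it is exponentially unlikely in $t$. The next lemma uses this to bound the cost and the error together. We write $\mathbb E[V;\mathcal A]$ for $\mathbb E[V\mathbf 1_{\mathcal A}]$.

**Lemma 6.** Halve($X$) terminates almost surely. If $T$ is its number of comparisons, then:

(a) $\mathbb E[e^{T/\gamma}]\le e^{3t}$;

(b) $\mathbb E[e^{T/\gamma};\text{ the output is in the upper half}]\le e^{-5t}$;

(c) for $1\le j\le t$, the output is outside the $j$ smallest entries with probability at most $e^{-j}$.

*Proof.* We use induction on $t$. The case $t=1$ is trivial, so let $t\ge2$. Let $U$ be the number of comparisons in one round, including the recursive call. The inductive hypothesis (a) and Lemma 5(b) give

$$
\mathbb E[e^{U/\gamma}]\le e^{5t/2},\qquad
\mathbb E[e^{U/\gamma};\text{ an upper-half candidate is accepted}]\le e^{5t/2-8t}. \tag{3}
$$

Mark the $\lceil t/4\rceil$ smallest entries of $X$. If $Y$ has at least $t/4$ marked copies, then its whole lower half is marked. A rejection therefore requires one of three events:

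* $Y$ has fewer than $t/4$ marked copies;
* the recursive call returns an entry in the upper half of $Y$;
* a marked candidate is rejected.

We bound the first and third using Lemma 5 and hypothesis (a), conditioning on the earlier steps of the round. We bound the second using hypothesis (b). This gives

$$
\mathbb E[e^{U/\gamma};\text{ the round rejects}]\le2e^{5t/2-8t}+e^{t-5t/2}\le\tfrac12 .
$$

In particular, the expected number of rounds is at most $2$, and the procedure terminates almost surely. Summing over the number of rejected rounds multiplies the bounds in (3) by at most $\sum_{i\ge0}2^{-i}=2\le e^{t/2}$. This proves (a) and (b).

For (c), mark the $j$ smallest entries and consider one round. Since $j'\ge j/4$, the list $Y$ has at least $j'$ marked copies except with probability $e^{-8j}$. Suppose that it does. If $j'=2j$, the candidate is unmarked with probability at most $e^{-2j}$ by hypothesis (c). If $j'=t/4$, it is unmarked with probability at most $e^{-5t/2}\le e^{-2j}$ by hypothesis (b). As the expected number of rounds is at most $2$, the output is unmarked with probability at most $2(e^{-8j}+e^{-2j})\le e^{-j}$. ∎

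**Lemma 7.** For a list $X$ of length $s\ge1$ and $\rho\in(0,\frac12]$, there is a procedure Select($X,\rho$) that makes $O(s\log\frac1\rho)$ comparisons in the worst case and returns an entry of $X$. For every $0\le j\le s$, this entry is outside the $j$ smallest with probability at most $\rho^j$.

*Proof.* Let $c=\lceil\ln\frac2\rho\rceil$, and let $t$ be the power of two in $[cs,2cs)$. Form a list of length $t$ with at least $c$ copies of each entry of $X$, and run Halve on it. If the run is about to exceed $4\gamma t$ comparisons, stop and return any entry.

By Lemma 6(a), we stop early with probability at most $e^{-t}\le e^{-cj}$. The $j$ smallest entries of $X$ have at least $cj$ copies. For $j\ge1$, Lemma 6(c) thus bounds the total error probability by $2e^{-cj}\le\rho^j$. The case $j=0$ is trivial. ∎

## 5 Reduction

We now reduce FT-Min($k$) to a sequence of duels and two calls of Select. The parameters are integers $m,s\ge1$ and $u\ge0$, and a real $\rho\in(0,\frac12]$. We require

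$$
\Big(1-\frac\rho{r^2}\Big)m\;\ge\;M+1+\frac{u\ln(1/\rho)}{c_1\kappa}. \tag{4}
$$

Put $\tau=\lceil\log_{1/r}\frac1\rho\rceil$ and $\delta=\frac{c_1\kappa e^{-\ell}}{4(2m+1)}$. The algorithm has three steps.

1. Draw $s$ elements of $S$ uniformly with replacement. Apply Select with parameter $\frac12$ to obtain the pivot $x$.
2. Arrange the other $N$ elements in uniformly random order. Go through this order cyclically for $m$ steps, letting the current element challenge $x$ in a duel of depth $\tau$. Each time a challenger survives, append a copy of it to a list $R$.
3. If $|R|\le u$, return $x$. Otherwise compute $y=\text{Select}(R,\rho)$, and return the smaller of $x$ and $y$ according to a majority vote with error probability at most $\delta$.

By Lemma 2(e) and $m\ge M$, the final vote takes $O(\kappa M+\log(m+1))$ comparisons. When $k=\Theta(n)$ this is as expensive as all the duels together. The threshold $u$ allows us to skip the vote in most executions.

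We first analyse the pivot. Let $J$ be the number of elements smaller than $x$.

**Lemma 8.** The pivot is large with probability at most $\beta$. Moreover, $\Pr(J\ge v)\le e^{-vs/(2n)}$ for all real $v\ge0$.

*Proof.* Let $Q$ be the number of small entries in the sample. If $Q=s$, the pivot is small. Otherwise, by Lemma 7, it is large with conditional probability at most $2^{-Q}\le\frac1{Q+1}\le\frac{s-Q}s$. The mean of $\frac{s-Q}{s}$ is $\beta$.

For the second claim, let $j=\lceil v\rceil$. We may assume that $j\le n$. Let $Q'$ count the sampled entries of rank at most $j$ in $S$. Then

$$
\Pr(J\ge j)\le\mathbb E[2^{-Q'}]=\Big(1-\frac j{2n}\Big)^s\le e^{-vs/(2n)}. \qquad∎
$$

**Lemma 9.** The algorithm fails with probability at most $(1-c_1\kappa/4)\,q$.

*Proof.* A failure implies one of two events:

(i) $x$ is large, and either $|R|\le u$ or $y$ is large;

(ii) the final vote involves a large element and is wrong.

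For (i), condition on step 1 producing a large pivot. The small elements occupy a uniformly random $k$-subset of the $N$ positions. Hence the number $H$ of duels with a small challenger is distributed as $H_m$. Let $K$ be the number of these duels in which the challenger survives, and put $z=r+(1-r)\rho$.

Given the order, Lemma 1 shows that each of the $H$ duels contributes to $\rho^K$ a factor of conditional mean at most $z$. Averaging over the order gives $\mathbb E[\rho^K]\le F_z(m)$.

Given the outcome of step 2, event (i) has probability at most $\rho^{K-u}$. Indeed, if $|R|\le u$, then $K\le u$ and the bound is at least $1$. Otherwise $y$ is large with probability at most $\rho^K$, by Lemma 7. Using Lemma 8, Lemma 2(a) and (d), and then (4), we get

$$
\Pr(\mathrm i)\le\beta\rho^{-u}F_z(m)
\le q\,\rho^{-u}e^{-c_1\kappa(m-M)+c_2\kappa\rho m}
\le q\,e^{-c_1\kappa}\le\Big(1-\frac{c_1\kappa}2\Big)q .
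$$

For (ii), the probability that the pivot or some challenger is large is at most $\beta+m\frac{n-k}N\le(2m+1)\beta$. Therefore $\Pr(\mathrm{ii})\le(2m+1)\beta\delta=c_1\kappa q/4$. Adding the two bounds proves the lemma. ∎

To bound the cost, let $B$ be the number of duels whose challenger is smaller than $x$. Let $V$ be $B$ plus the number of duels survived by a challenger larger than $x$. Then $B\le V$ and $|R|\le V$.

**Lemma 10.** We have $\mathbb E[V]\le4m/s+\rho m$. For every $\lambda>0$,

$$
\Pr\Big(V>2\Big(\frac{4m\lambda}s+\rho m+\lambda\Big)\Big)\le2e^{-\lambda}.
$$

*Proof.* Lemma 8 gives $\mathbb E[J]\le2n/s$, so $\mathbb E[B]=m\,\mathbb E[J]/N\le4m/s$. A larger challenger survives with conditional probability at most $r^\tau\le\rho$. This proves the first claim.

Write $m=aN+b$ and condition on step 1. Then $B$ equals $aJ$ plus the number of elements smaller than $x$ in the first $b$ positions. Maclaurin's inequality gives $\mathbb E[2^B]\le2^{aJ}(1+b/N)^J\le e^{mJ/N}$. Given the order as well, $\mathbb E[2^{V-B}]\le(1+\rho)^m$. Thus, given step 1,

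$$
\mathbb E[2^V]\le e^{mJ/N+\rho m}.
$$

By Lemma 8, $mJ/N\le4m\lambda/s$ except with probability $e^{-\lambda}$. Markov's inequality and $2\ln2>1$ complete the proof. ∎

## 6 Solving FT-Min($k$) with the Optimal Expected Number of Comparisons

Let $G=(M^2\ln(M+1))^{1/3}$, and note that $\ln(M+1)=O(G)$ and $G=O(M)$. We run the reduction with

$$
s=\lceil G\rceil,\qquad\rho=\frac{r^2}{M+1},\qquad u=\Big\lfloor\frac{\kappa G}{\ln(M+1)}\Big\rfloor,
$$

and with the least $m$ that satisfies (4).

**Lemma 11.** With these parameters, the expected number of comparisons is at most $M/\Delta+O(G)$.

*Proof.* Both $\ln\frac1\rho$ and $\tau$ are $O(\ln(M+1))$, and $(1-\rho/r^2)^{-1}=1+1/M$. Hence $m=M+O(G)$. Lemma 10 then gives $\mathbb E[V]=O(M/G)$, so that

$$
\mathbb E[V]\ln(M+1)=O(G^2/M)=O(G).
$$

Step 1 makes $O(G)$ comparisons. By Lemma 1, step 2 makes at most $(m+\tau\,\mathbb E[B])/\Delta=M/\Delta+O(G)$ in expectation. The call of Select in step 3 makes $O(\mathbb E[V]\log\frac1\rho)=O(G)$ in expectation.

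By Markov's inequality, the final vote takes place with probability at most

$$
\frac{\mathbb E[V]}{u+1}=O\Big(\frac{M\ln(M+1)}{\kappa G^2}\Big).
$$

It costs $O(\kappa M+\log(M+1))$ when it does. Its expected cost is therefore

$$
O\Big(\frac{M^2\ln(M+1)}{G^2}+\log(M+1)\Big)=O(G). \qquad∎
$$

Lemmas 9 and 11, together with Theorem 2, give our main result.

**Theorem 4.** Fix $p\in(0,\frac12)$. For all $1\le k<n$ and all $q\in(0,\frac12]$ with $q<1-\frac kn$, the optimal expected number of comparisons for FT-Min($k$) satisfies

$$
\frac M{1-2p}-O(\log(M+1))\;\le\;C_{\rm exp}\;\le\;\frac M{1-2p}+O\big(M^{2/3}\log^{1/3}(M+1)\big).
$$

The table in Section 1.2 follows from Theorem 4 and Lemma 3.

## 7 Solving FT-Min($k$) with the Optimal Worst-Case Number of Comparisons

Assume that $k\le n/2$, and let $\Lambda=\ln\frac2\kappa$. We will use that $\Lambda\ge\ln2$, that $\sqrt\kappa\Lambda=O(1)$, and that $\kappa M=\Omega(1)$. We run the reduction with

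$$
s=\lceil\sqrt\kappa\Lambda M\rceil,\qquad\rho=\tfrac12r^2\sqrt\kappa,\qquad u=0,
$$

and with the least $m$ that satisfies (4). Then $m=M+O(\sqrt\kappa M)$ and $\tau=O(\Lambda)$. Put

$$
\lambda=\ln\frac{12}{c_1\kappa q},\qquad v=2\Big(\frac{4m\lambda}s+\rho m+\lambda\Big).
$$

Lemma 2(e) gives $\lambda=O(\kappa M+\Lambda)=O(\kappa\Lambda M)$, and hence $v=O(\sqrt\kappa M)$.

Let $t_0=\lceil(m+\tau v)/\Delta+C\sqrt\kappa\Lambda M\rceil$. We have $\sqrt{2\lambda t_0}=O(\sqrt{1+C}\,\sqrt\kappa\Lambda M)$, so a sufficiently large constant $C=C(p)$ ensures that

$$
\Delta t_0-\sqrt{2\lambda t_0}\ge m+\tau v. \tag{5}
$$

We modify the algorithm so that it *aborts* and returns $x$ if step 2 needs more than $t_0$ comparisons or if $|R|>v$.

**Lemma 12.** The modified algorithm fails with probability at most $q$.

*Proof.* Consider the unmodified algorithm. If step 2 ends before making $t_0$ comparisons, pad it with correct outcomes. Let $Z$ be the number of correct outcomes minus wrong outcomes among the first $t_0$. By (5) and the Azuma–Hoeffding inequality, $\Pr(Z\le m+\tau v)\le e^{-\lambda}$.

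At any moment, a duel has contributed at most $1$ to this difference if its challenger is larger than $x$, and at most $\tau$ otherwise. If step 2 needs more than $t_0$ comparisons, then there is no padding, and so $Z\le m+\tau V$.

An abort therefore implies that $V>v$ or $Z\le m+\tau v$. By Lemma 10, this has probability at most $3e^{-\lambda}=c_1\kappa q/4$. Adding the bound of Lemma 9 gives $q$. ∎

**Lemma 13.** The modified algorithm always makes at most $M/\Delta+O(\sqrt\kappa\Lambda M)$ comparisons.

*Proof.* Step 2 makes at most $t_0=M/\Delta+O(\sqrt\kappa\Lambda M)$ comparisons. The two calls of Select make $O(s+v\Lambda)=O(\sqrt\kappa\Lambda M)$. Since $\ln(m+1)\le\kappa m+\Lambda$, the final vote makes $O(\kappa M+\Lambda)=O(\sqrt\kappa\Lambda M)$. ∎

**Theorem 5.** For $k\le n/2$,

$$
C_{\rm wc}\le\Big(1+O\big(\sqrt{k/n}\,\log\tfrac nk\big)\Big)\frac M{1-2p}.
$$

Along any sequence of parameters with $M\to\infty$, we have $C_{\rm wc}\sim C_{\rm exp}$ if and only if $k=o(n)$. In that case both are $(1+o(1))\,n\,\psi(q^{1/k})/(1-2p)$.

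*Proof.* The upper bound follows from Lemmas 12 and 13. If $k=o(n)$, combine it with $C_{\rm exp}\le C_{\rm wc}$, Theorem 2 and Lemma 3(a). Otherwise $\kappa\ge\kappa_0>0$ along a subsequence. On that subsequence, Theorems 3 and 4 give $C_{\rm wc}/C_{\rm exp}\ge(1-p\kappa_0)^{-1}-o(1)$. ∎

As a by-product, $C_{\rm wc}=O(\frac nk\log\frac1q)$ for every $k$, so the $\log\log\frac1q$ term in Theorem 1 is unnecessary. For $k\le n/2$ this follows from Theorem 5 and Lemma 2(e). For larger $k$ it suffices to solve FT-Min($\lfloor n/2\rfloor$).
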